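\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\dv}{\nabla\cdot}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\mca}{\mathcal{A}}
\newcommand{\mcd}{\mathcal{D}}
\newcommand{\mck}{\mathcal{K}}
\newcommand{\mcn}{\mathcal{N}}

\title{Convergence of a multi-layer model for superinertial tides over arbitrary topography with near-bottom drag}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Without dissipation, a time-harmonic internal tide solves a hyperbolic boundary value problem and need not have finite energy. We show that linear drag in a neighborhood of the sea floor repairs this, if the square root of the drag coefficient is Lipschitz in depth. For the three-dimensional linear hydrostatic equations with Lipschitz stable stratification, at every frequency above the largest Coriolis frequency, there is a unique finite-energy tide. Its bound does not depend on the shape of the floor.

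The same bound holds for mixed finite element discretizations of the multi-layer model on fine meshes, and the discrete tides converge in the energy norm. This requires smoothly graded layers, at most polynomially many in the inverse mesh size, and a vertical Courant number bounded by a constant less than one. Convergence persists when the tide is extracted from an implicit midpoint run started at rest. The threshold one is sharp: arbitrarily close above it, there are smooth data for which a subsequence of the discrete tides grows exponentially in the number of layers.
\end{abstract}

\section{Introduction}
Tidal currents that cross ridges and slopes in a stratified ocean radiate internal waves. These internal tides supply much of the energy for deep mixing~\cite{GK}. They are computed with models that have tens of layers and a drag on the flow near the bottom~\cite{Ansong,Buijsman}. The results are sensitive to resolution: in~\cite{Buijsman}, halving the mesh size of a 41-layer model raised the energy converted to resolved internal modes by half. One would like to know whether such computations have a limit.

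For a single layer, Cotter and Kirby~\cite{CK} proved that mixed finite elements capture the long-time response to tidal forcing, and Cotter, Graber and Kirby~\cite{CGK} treated nonlinear drag. Both arguments need damping throughout the fluid. Cotter, Kirby and Morris~\cite{CKM} introduced a multi-layer model, with the topography contained in the lowest layer, and gave preconditioners that are robust in the number of layers. They left open how much of the long-time theory survives when the damping is only semi-definite. We study the forced response in that case, allowing the topography to cut through the layers and the number of layers to tend to infinity.

The main obstacle is that the limiting problem is hyperbolic in space wherever there is no drag. Reflection from steep slopes can focus waves onto attractors~\cite{ML}, and then the undamped response can have infinite energy~\cite{CdVSR,DWZ}. Numerical work on this problem has used regularization~\cite{Swart}. J\'ez\'equel and Wang~\cite{JW} analyze small viscosity acting throughout a two-dimensional analytic domain. The closest result to ours is due to Christianson, Wang and Wang~\cite{CWW}, who show that localized damping removes the singular response. Their damping need only meet the attractors. On the other hand, they treat model operators on closed surfaces, and they assume Morse--Smale ray dynamics and the absence of an eigenvalue. We know of no earlier well-posedness or convergence theorem for general three-dimensional topography with an undamped interior.

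Our results concern linear hydrostatic tides at superinertial frequencies. The drag is positive within a fixed distance of the floor, has a square root that is Lipschitz in depth, and may vanish elsewhere. The floor is only required to be semicontinuous, and nothing is assumed about rays or resonances. The discretization must satisfy~\eqref{eq:mesh} below, whose essential part is a vertical Courant condition $\sigma\le\sigma_*<1$.
\begin{itemize}
\item Theorem~\ref{thm:stab} bounds the discrete tide independently of the mesh, the number of layers and the topography.
\item Theorem~\ref{thm:conv} shows that the continuously stratified problem is well posed and that the discrete tides converge to its solution in energy.
\item Theorem~\ref{thm:time} adds time stepping and spin-up.
\item Theorem~\ref{thm:sharp} shows that the threshold $1$ cannot be raised.
\end{itemize}

The tridiagonal structure found in~\cite{CKM} lets us read the layered model as a leapfrog scheme in which depth plays the role of time. We combine the classical leapfrog energy with the multiplier method of observability theory (see~\cite{Zuazua}) and with superapproximation~\cite{NS}. The multiplier loses a vertical derivative on the drag term, and Lemma~\ref{lem:shear} recovers it. Regularity conditions on roots of a damping coefficient appear in~\cite{BH}. The need to match vertical to horizontal resolution was argued on physical grounds in~\cite{LF}. Our counterexample uses the trapping of grid-scale waves by nonuniform grids, as studied in~\cite{MZ}.

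\section{Model and discretization}
Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz polygon. Functions are complex-valued, and $(\cdot,\cdot)$ is the $L^2(\Omega)$ inner product, linear in its first argument, with norm $\|\cdot\|$. The operator $\nabla$ is horizontal. We write $V_0$ for the fields in $H(\mathrm{div};\Omega)$ with zero normal trace.

We label horizontal levels by $s\in[0,1]$, increasing downward from the surface. If level $s$ has rest depth $D(s)$ and density $\rho(s)$, we put
\[
m=D_s/\rho,\qquad n=Fr^2\rho_s,\qquad g=Fr^2\rho(0),\qquad d\nu=g\,\delta_0+n\,ds,
\]
with $Fr$ as in~\cite{CKM}. Layers will be equally spaced in $s$, so the choice of $s$ allows for graded layerings. We assume the following.
\begin{enumerate}
\item[(A1)] We have $g>0$, and $m,n$ are positive and Lipschitz on $[0,1]$.
\item[(A2)] The Coriolis parameter $f\in L^\infty(\Omega)$ is real, and the tidal frequency satisfies $\omega>\|f\|_\infty$.
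\item[(A3)] The floor is given by a lower semicontinuous $H:\overline\Omega\to[0,1]$. We let $S=\{(x,s):x\in\overline\Omega,\ s\ge H(x)\}$ be the solid region and $d$ the distance to $S$ in $\mathbb R^3$.
\item[(A4)] The drag coefficient is $\gamma r$, with $0<\gamma\le1$ and $r=b^2$. Here $b(x,s)\in[0,1]$ is measurable, is Lipschitz in $s$ uniformly in $x$, and satisfies $b\ge b_*>0$ where $d\le\ell$, for some $\ell>0$.
\end{enumerate}
The set $S$ is closed, and $d$ is nonincreasing in $s$. Cliffs, islands and beaches are allowed. No drag is required on the vertical walls over $\partial\Omega$.

Let $Tv=\omega v-ifv^\perp$. This matrix is Hermitian with eigenvalues $\omega\pm f>0$, and we write $|v|_T^2=Tv\cdot\bar v$. Put $M=iT+\gamma r$. With time dependence $e^{i\omega t}$, the horizontal momentum $u$ (extended by zero into $S$), the vertical displacement $\zeta$ and the pressure $p$ satisfy
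\[
Mu+\nabla p=\int_{[0,s]}\Phi\,d\nu,\qquad p=\int_{[0,s]}\zeta\,d\nu,\qquad i\omega\zeta+\dv U=0,
\]
where $U=\int_s^1mu\,ds'$ is the transport below level $s$. We allow any forcing $\Phi\in H^1(0,1;L^2(\Omega)^2)$, with norm $\|\Phi\|_1$. Astronomical forcing accelerates all levels equally, which is the case of $\Phi$ independent of $s$.

We take $U$ as the unknown and set
\[
u=-U_s/m,\qquad \zeta=\tfrac i\omega\dv U,\qquad \|U\|_X^2=\int_0^1m\|u\|^2ds+\int\|\zeta\|^2d\nu .
\]
This is the energy norm. It makes a Hilbert space $\mathcal X$ of those $U\in H^1(0,1;L^2)\cap L^2(0,1;V_0)$ with $U(0)\in V_0$ and $U(1)=0$. To exclude flow through the floor, we let $X$ be the closure in $\mathcal X$ of the fields that vanish near $S$. If $H$ is continuous and positive, the dilations $U(x,(1+\varepsilon)s)$ show that $X$ contains every $U\in\mathcal X$ that vanishes on $S$.

A \emph{finite-energy tide} is a field $U\in X$ such that, for all $Z\in X$ and with $z=-Z_s/m$,
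\begin{equation}\label{eq:cont}
a(U,Z):=\int_0^1m(Mu,z)\,ds-\int(\zeta,\dv Z)\,d\nu=\int(\Phi,Z)\,d\nu=:F(Z).
\end{equation}

\subsection{The layered mixed method}
Take shape-regular triangulations with largest diameter $h$. Let $V_h\subset V_0$ be a Raviart--Thomas or Brezzi--Douglas--Marini space of fixed degree, and $W_h\supset\dv V_h$ the matching discontinuous space. Let $\Pi$ be the canonical interpolant~\cite{BBF}. For Lipschitz $\varphi$, $v\in V_h$, $q\in W_h$ and each triangle $K$,
\begin{equation}\label{eq:pi}
\begin{gathered}
(q,\dv\Pi(\varphi v))=(q,\dv(\varphi v)),\qquad \|\Pi(\varphi v)\|_K\le C\|\varphi\|_{\infty,K}\|v\|_K,\\
\|\Pi(\varphi v)-\varphi v\|_K\le Ch\|\nabla\varphi\|_{\infty,K}\|v\|_K .
\end{gathered}
\end{equation}
The identity is the commuting property. The first bound follows by scaling, and the second follows from it by subtracting a constant from $\varphi$.

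For $N$ layers, put $\tau=1/N$ and $s_j=j\tau$. A subscript $j$ on a given function denotes its value at $s_j$. Set $\nu_0=g$ and $\nu_j=\tau n_j$ for $j\ge1$. The density $\rho_j$ and rest thickness $\bar D_j$ of layer $j$ are instead defined by
\[
Fr^2\rho_j=\sum_{l<j}\nu_l,\qquad \mu_j:=\rho_j/\bar D_j=1/(\tau m_j).
\]
Layer $j$ occupies the union $\Omega_j$ of the closed triangles on which $H\ge s_j$. We let $V_h^j$ consist of the fields in $V_h$ that vanish outside $\Omega_j$, so $V_h^{j+1}\subset V_h^j$. The method of~\cite{CKM}, posed on these spaces, seeks $\mathbf u_j\in V_h^j$ and $\eta_j\in W_h$ with
\begin{equation}\label{eq:layers}
\begin{split}
\mu_j(\partial_t\mathbf u_j+f\mathbf u_j^\perp+\gamma r_j\mathbf u_j,v)-Fr^2((\mca\eta)_j,\dv v)&=e^{i\omega t}\sum_{l<j}\nu_l(\Phi_l,v),\\
\partial_t\eta_j+\dv\mathbf u_j&=0
\end{split}
\end{equation}
for all $v\in V_h^j$, where $\mca_{jl}=\rho_{\min\{j,l\}}$.

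Put $U_j=\sum_{l>j}\mathbf u_l$, $\zeta_j=\sum_{l>j}\eta_l$ and $u_j=\mu_j\mathbf u_j$, with $u_0=0$. Then $Fr^2(\mca\eta)_j=\sum_{l<j}\nu_l\zeta_l$, which is a factored form of the tridiagonal inverse in~\cite{CKM}. The transports lie in
\[
X_h=\{(U_0,\dots,U_N):U_j\in V_h^{j+1}\text{ for }j<N,\ U_N=0\}.
\]
The amplitudes of a time-harmonic solution are determined by $U\in X_h$ through
\begin{equation}\label{eq:uz}
u_j=\frac{U_{j-1}-U_j}{\tau m_j},\qquad \zeta_j=\frac i\omega\dv U_j,\qquad\text{so that}\quad i\omega(\zeta_j-\zeta_{j-1})=\tau m_j\dv u_j .
\end{equation}
For sequences of functions, we write
\[
v_j'=\frac{v_{j+1}-v_j}{\nu_j},\qquad \langle v,q\rangle=\sum_{j=0}^{N-1}\nu_j(v_j,q_j),\qquad \|v\|_\nu^2=\langle v,v\rangle .
\]
Testing~\eqref{eq:layers} with $Z_{j-1}-Z_j=\tau m_jz_j$ and summing shows that the discrete tide is characterized by
\begin{equation}\label{eq:disc}
a_h(U,Z):=\langle(Mu)',Z\rangle-\langle\zeta,\dv Z\rangle=\langle\Phi,Z\rangle=:F_h(Z),\qquad Z\in X_h.
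\end{equation}
Here $\langle(Mu)',Z\rangle=\sum_{j\ge1}\tau m_j(M_ju_j,z_j)$. The discrete energy norm is given by
\[
\|U\|_h^2=\sum_{j=1}^N\tau m_j\|u_j\|^2+\|\zeta\|_\nu^2 .
\]

We identify $U\in X_h$ with its piecewise linear interpolant in $s$. Its dilations $U(x,(1+\varepsilon)s)$ have compact support disjoint from $S$, so $X_h\subset X$. The norms $\|\cdot\|_h$ and $\|\cdot\|_X$ are uniformly equivalent on $X_h$.

Finally, we define the \emph{vertical Courant number} $\sigma>0$ by
\begin{equation}\label{eq:sigma}
\sigma^2=\frac{\tau^2}4\,\max_{[0,1]}(mn)\,\max_{0\ne v\in V_h}\frac{\|\dv v\|^2}{\omega(Tv,v)} .
\end{equation}
The quantity $\tau\sqrt{mn}$ is the layer thickness times the buoyancy frequency. Thus $\sigma<1$ asks that the layers be able to carry every internal wave of frequency $\omega$ that the mesh can represent. For fixed $\sigma_*<1$ and $\alpha\ge1$, our conditions on the discretization are
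\begin{equation}\label{eq:mesh}
\sigma\le\sigma_*,\qquad N\le h^{-\alpha},\qquad h\le h_0\gamma^2 .
\end{equation}
On quasiuniform meshes, the first holds once $Nh$ is large enough. On any mesh it implies $\tau\le Ch$, as one sees by taking a lowest-order basis function in~\eqref{eq:sigma}.

The small constant $h_0$, and the constants denoted by $C$, $c$ or $\lesssim$, may depend on $\Omega$, the element degree, the shape regularity, $g,m,n,\ell,b_*,\sigma_*,\alpha,\|f\|_\infty$, and the Lipschitz constant of $b$. They are uniform for $\omega$ in compact subsets of $(\|f\|_\infty,\infty)$. Unless we say otherwise, they do not depend on $H$, $h$, $N$, $\gamma$ or $\Phi$.

\section{A layer-independent energy estimate}
We assume (A1)--(A4) and~\eqref{eq:mesh} throughout this section, with $h_0$ so small that $h+\tau\le\ell/8$. We use two cutoffs with values in $[0,1]$:
\begin{itemize}
\item a smooth $\chi$, equal to $0$ where $d\le\ell/8$ and to $1$ where $d\ge\ell/4$;
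\item a Lipschitz $\theta$, equal to $1$ where $d\le\ell/2$ and to $0$ where $d\ge3\ell/4$.
\end{itemize}
Both can be obtained by mollifying indicator functions, so the bounds on their derivatives depend only on $\ell$. If $K\not\subset\Omega_{j+1}$, the prism $K\times[s_j,s_{j+1}]$ meets $S$, and so $\chi$ vanishes on it. This makes the test functions built from $\chi$ below admissible.

For $U\in X_h$, we write $E=\|U\|_h$ and
\[
\mck^2=\sum_j\tau m_j\|u_j\|^2,\qquad \mcd^2=\sum_j\tau m_j\|b_ju_j\|^2,\qquad \mcn^2=\sum_j\tau(\theta_ju_j,u_j)+\langle\theta\zeta,\zeta\rangle .
\]
These measure the kinetic energy, the dissipation, and the energy near the floor. Since $u_0=0$,
\begin{equation}\label{eq:triv}
\mcd+\|u\|_\nu+\|\zeta\|_\nu+\tau\|u'\|_\nu\lesssim E .
\end{equation}

\subsection{Energy near the floor}
\begin{lemma}\label{lem:near}
Let $U\in X_h$, and let $G$ be the norm of the functional $a_h(U,\cdot)$ on $(X_h,\|\cdot\|_h)$. Then
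\[
\gamma\mcd^2\le GE,\qquad E^2\lesssim\mck^2+G^2,\qquad \mcn^2\lesssim(\mcd+G)E .
\]
\end{lemma}
\begin{proof}
The first two bounds follow from the real and imaginary parts of
\[
a_h(U,U)=\gamma\mcd^2+i\sum_j\tau m_j(Tu_j,u_j)-i\omega\|\zeta\|_\nu^2 .
\]
For the third, take $Z_j=\Pi(\theta_jU_j)$, so that
\[
z_j=\Pi(\theta_{j-1}u_j)+\Pi\Big(\frac{\theta_{j-1}-\theta_j}{\tau m_j}U_j\Big).
\]
Suppose that $\theta$ is not identically zero on $K\times[s_{j-1},s_j]$. Since $d$ is nonincreasing in $s$, we have $b_l\ge b_*$ on $K$ for all $l\ge j$. Hence
\[
\|u_j\|_K\lesssim\|b_ju_j\|_K,\qquad \|U_{j-1}\|_K^2+\|U_j\|_K^2\lesssim\sum_l\tau\|b_lu_l\|_K^2 .
\]
Summing over $K$ and $j$ gives $\sum_j\tau\|z_j\|^2+\|\nabla\theta\cdot U\|_\nu^2\lesssim\mcd^2$.

By~\eqref{eq:pi}, $\dv Z_j$ is the projection onto $W_h$ of $-i\omega\theta_j\zeta_j+\nabla\theta_j\cdot U_j$. Therefore $\|Z\|_h\lesssim E$, and
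\[
i\omega\langle\zeta,\theta\zeta\rangle=\sum_j\tau m_j(M_ju_j,z_j)-\langle\zeta,\nabla\theta\cdot U\rangle-a_h(U,Z).
\]
The right side is $O((\mcd+G)E)$. The other part of $\mcn^2$ is $O(\mcd^2)$.
\end{proof}

\subsection{Shear in the damped region}
Next we bound vertical differences of $u$ in the damped region, away from the floor itself. Fix an integer $k\ge2\alpha$, so that $h^k\le\tau^2$, and put
\[
\psi=\chi^{2k},\qquad \xi_j=\chi_j+h^{1/2},\qquad \beta_j=b_{j+1}\xi_j^k,\qquad Y=\|\beta u'\|_\nu .
\]
On each triangle $K$, let $\kappa_j$ be the maximum of $|\nabla_{x,s}\psi|$ over $K\times[s_j,s_{j+1}]$. On this prism $\chi\lesssim\xi_j(x)$ for every $x\in K$, and $b\ge b_*$ unless $\kappa_j=0$. Thus $\kappa_j\lesssim b_{j+1}^2\xi_j^{2k-1}$. Together with (A4), this gives the pointwise bounds
\begin{equation}\label{eq:weights}
\kappa_j\lesssim\beta_j,\qquad h\kappa_j\lesssim h^{1/2}\beta_j^2,\qquad \beta_j^2\lesssim r_{j+1}\psi_{j+1}+\tau^2,\qquad |r_j'|\lesssim b_{j+1}+\tau .
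\end{equation}

\begin{lemma}\label{lem:shear}
Every solution of~\eqref{eq:disc} satisfies $\gamma Y\lesssim E+\|\Phi\|_1$.
\end{lemma}
\begin{proof}
We test with $Z=\Pi(\psi u)'$ and take real parts. We have
\[
(Mu)_j'=M_{j+1}u_j'+\gamma r_j'u_j,\qquad Z_j=\psi_{j+1}u_j'+R_j,
\]
where $R_j=(\Pi-I)(\psi_{j+1}u_j')+\Pi(\psi_j'u_j)$. By~\eqref{eq:pi},
\[
\|R_j\|_K\lesssim\kappa_j\big(h\|u_j'\|_K+\|u_j\|_K\big).
\]
Now~\eqref{eq:triv} and~\eqref{eq:weights} give
\begin{align*}
\re\sum_j\nu_j(M_{j+1}u_j',\psi_{j+1}u_j')&\ge c\gamma Y^2-CE^2,\\
\sum_j\nu_j|(M_{j+1}u_j',R_j)|&\lesssim h^{1/2}Y^2+YE,\\
|\langle r'u,Z\rangle|&\lesssim E(Y+E).
\end{align*}
The last line uses $|r_j'|\psi_{j+1}\lesssim\beta_j+\tau$ and $\|R\|_\nu\lesssim Y+E$.

For the pressure term, we use the commuting property and sum by parts. Since $u_0=0$ and $\psi_N=0$,
\[
\langle\zeta,\dv Z\rangle=-\sum_{j=1}^{N-1}(\zeta_j-\zeta_{j-1},\psi_j\dv u_j)+\sum_{j=0}^{N-1}\nu_j(\zeta_j,\nabla\psi_{j+1}\cdot u_j'+\nabla\psi_j'\cdot u_j).
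\]
The first sum is purely imaginary by~\eqref{eq:uz}, and the second is $O(E(Y+E))$. Summing by parts again,
\[
|\langle\Phi,Z\rangle|=\Big|\sum_{j=1}^{N-1}(\Phi_j-\Phi_{j-1},\Pi(\psi_ju_j))\Big|\lesssim\|\Phi\|_1E .
\]
Altogether,
\[
\gamma Y^2\lesssim h^{1/2}Y^2+YE+E^2+\|\Phi\|_1E .
\]
Since $h^{1/2}\le h_0^{1/2}\gamma$, the first term on the right can be absorbed. Multiplying by $\gamma$ and using Young's inequality finishes the proof.
\end{proof}

\subsection{The undamped interior}
Let $w=e^{\lambda s}-1$, with $\lambda$ to be chosen. Put $\phi=w\psi$ and $\hat u_j=u_j+u_{j+1}$, and note that $\phi_0=\phi_N=0$. For $U\in X_h$, define
\[
Q_h(U)=\im\big\{\langle\zeta,\dv(\phi\hat u)\rangle-\langle iTu',\phi\hat u\rangle\big\}.
\]

\begin{lemma}\label{lem:garding}
For every $U\in X_h$,
\begin{equation}\label{eq:Q}
\begin{split}
Q_h(U)={}&\sum_{j=1}^N\int_\Omega\Big\{(\phi_j-\phi_{j-1})|u_j|_T^2+\frac\omega{m_j}(n_j\phi_j-n_{j-1}\phi_{j-1})\re(\zeta_j\bar\zeta_{j-1})\Big\}\\
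&+\sum_{j=1}^{N-1}\Big\{\omega\Big(\frac1{m_{j+1}}-\frac1{m_j}\Big)n_j(\phi_j\zeta_j,\zeta_j)+\tau n_j\im(\zeta_j,\nabla\phi_j\cdot\hat u_j)\Big\}.
\end{split}
\end{equation}
For a suitable constant $\lambda$, we have $c\,\mck^2\le Q_h(U)+C\mcn^2$.
\end{lemma}
\begin{proof}
The term containing $T$ equals $-\sum_j\int\phi_j(|u_{j+1}|_T^2-|u_j|_T^2)$, which we sum by parts. By~\eqref{eq:uz},
\[
\im\langle\zeta,\phi\dv\hat u\rangle=-\sum_{j=1}^N\frac\omega{m_j}\re\big(n_j\phi_j\zeta_j+n_{j-1}\phi_{j-1}\zeta_{j-1},\,\zeta_j-\zeta_{j-1}\big).
\]
Expanding the product and summing its diagonal terms by parts gives~\eqref{eq:Q}.

Now replace $\psi$ by $1$ on the right side of~\eqref{eq:Q}. The $j$th integrands change only at points with $d(x,s_j)\le\ell/4$, and there $\theta_{j-1}=\theta_j=\theta_{j+1}=1$. All coefficients are $O(\tau)$, so the total change is $O(\mcn^2)$, with a constant that depends on $\lambda$. By (A1), the new expression is at least
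\[
\sum_{j=1}^N(w_j-w_{j-1})\mathcal E_j-C_1\sum_{j=1}^N\tau e^{\lambda s_j}\big(\|\zeta_j\|^2+\|\zeta_{j-1}\|^2\big).
\]
Here $C_1$ does not depend on $\lambda$, and
\[
\mathcal E_j=(Tu_j,u_j)+\frac{\omega n_j}{4m_j}\big(\|\zeta_j+\zeta_{j-1}\|^2-\|\zeta_j-\zeta_{j-1}\|^2\big)
\]
is the leapfrog energy. By~\eqref{eq:uz} and~\eqref{eq:sigma},
\[
\frac{\omega n_j}{4m_j}\|\zeta_j-\zeta_{j-1}\|^2=\frac{\tau^2m_jn_j}{4\omega}\|\dv u_j\|^2\le\sigma_*^2(Tu_j,u_j).
\]
Since $\sigma_*<1$, it follows that $\mathcal E_j\ge c_1(\|u_j\|^2+\|\zeta_j\|^2+\|\zeta_{j-1}\|^2)$.

Take $\lambda=1+2C_1/c_1$, and take $h_0$ so small that $\lambda\tau\le1$. Then $w_j-w_{j-1}\ge\frac12\lambda\tau e^{\lambda s_j}$, and the inequality follows.
\end{proof}

\begin{theorem}\label{thm:stab}
Assume (A1)--(A4). There are $h_0$ and $C$, independent of $H$, $h$, $N$ and $\gamma$, such that under~\eqref{eq:mesh} the problem~\eqref{eq:disc} has a unique solution $U_h$, and
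\[
\|U_h\|_h\le C\gamma^{-1}\|\Phi\|_1 .
\]
\end{theorem}
\begin{proof}
Let $U$ be any solution, and test with $Z=\Pi(\phi\hat u)$. The commuting property gives
\[
Q_h(U)=\im\langle\gamma(ru)'-\Phi,\phi\hat u\rangle+\im\langle(Mu)'-\Phi,Z-\phi\hat u\rangle .
\]
The terms with $j=0$ vanish. For the others, $\|Z_j-\phi_j\hat u_j\|_K\lesssim h\kappa_j\|\hat u_j\|_K$. By~\eqref{eq:weights},
\begin{equation}\label{eq:Qsol}
Q_h(U)=\im\langle\gamma(ru)'-\Phi,\phi\hat u\rangle+O\big(h(Y+E+\|\Phi\|_1)E\big).
\end{equation}
Since $(ru)_j'=r_{j+1}u_j'+r_j'u_j$, we also have
\begin{equation}\label{eq:ru}
\chi_j^k|(ru)_j'|\lesssim(b_{j+1}+\tau)\big(\beta_j|u_j'|+|u_j|\big).
\end{equation}
We move the factor $b_{j+1}+\tau$ onto $\hat u_j$ and use $b_{j+1}\le b_j+C\tau$. This gives
\[
|\langle(ru)',\phi\hat u\rangle|\lesssim(Y+E)(\mcd+\tau E).
\]
Lemma~\ref{lem:shear}, with $\tau\lesssim h$ and $h/\gamma\le h_0$, now yields
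\[
|Q_h(U)|\lesssim E\mcd+E\|\Phi\|_1+h_0E^2 .
\]

In Lemma~\ref{lem:near} we have $G\lesssim\|\Phi\|_1$. Combining that lemma with Lemma~\ref{lem:garding},
\[
E^2\lesssim|Q_h(U)|+\mcn^2+\|\Phi\|_1^2\lesssim E\mcd+E\|\Phi\|_1+h_0E^2+\|\Phi\|_1^2 .
\]
For small $h_0$, we conclude that $E\lesssim\mcd+\|\Phi\|_1$. Since $\gamma\mcd^2\lesssim\|\Phi\|_1E$, the stated bound follows. It implies uniqueness, and hence existence, because the system is square.
\end{proof}

The factor $\gamma^{-1}$ is the one that drag throughout the water column would give. In this sense, confining the drag to a neighborhood of the floor costs only a constant.

\section{Passing to continuous stratification}
\subsection{The continuous energy identity}
The continuous counterpart of~\eqref{eq:Q} is the bounded quadratic form on $X$ given by
\[
Q(U)=\int_0^1\!\!\int_\Omega\Big\{\phi_s|u|_T^2+\omega(n\phi/m)_s|\zeta|^2+2n\im(\zeta\,\nabla\phi\cdot\bar u)\Big\}.
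\]

\begin{lemma}\label{lem:cont}
Let $U\in X$ solve~\eqref{eq:cont}.
\begin{enumerate}
\item[(a)] If the distribution $\Gamma=\chi^k(ru)_s$ lies in $L^2(\Omega\times(0,1))$, then
\[
Q(U)=2\im\int_0^1(\gamma\Gamma-n\chi^k\Phi,\,w\chi^ku)\,ds .
\]
\item[(b)] If $\Phi=0$, then $U=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Put $v=\chi^ku$ and $q=\chi^k\zeta$. For $e\in V_0$ and $p\in H^1(\Omega)$, we have in the sense of distributions on $(0,1)$ that
\begin{equation}\label{eq:hyp}
\frac d{ds}(iTv,e)-n(q,\dv e)=(G_1,e),\qquad \frac d{ds}(i\omega q,p)+m(v,\nabla p)=(G_2,p).
\end{equation}
The sources are square integrable and are given by
\[
G_1=i(\chi^k)_sTu+n\zeta\nabla\chi^k+n\chi^k\Phi-\gamma\Gamma,\qquad G_2=i\omega(\chi^k)_s\zeta-m\nabla\chi^k\cdot u .
\]
The first equation is~\eqref{eq:cont} with $Z=\varphi(s)\chi^ke$ and $\varphi\in C_c^\infty(0,1)$. The second is the derivative of the identity $(i\omega\zeta,\chi^kp)=(U,\nabla(\chi^kp))$.

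Choose an orthonormal basis $\{p_l\}$ of $L^2(\Omega)$ such that $(T^{-1}\nabla p_l,\nabla p)=\lambda_l^2(p_l,p)$ for all $p\in H^1(\Omega)$. For $\lambda_l>0$, the field $e_l=-\lambda_l^{-1}T^{-1}\nabla p_l$ lies in $V_0$ and has $\dv e_l=\lambda_lp_l$. The $e_l$ are orthonormal for $(T\cdot,\cdot)$, and divergence-free fields in $V_0$ complete them to an orthonormal basis. By~\eqref{eq:hyp}, the coefficients $v_l=(Tv,e_l)$ and $q_l=(q,p_l)$ solve
\[
i\,\partial_sv_l-n\lambda_lq_l=(G_1,e_l),\qquad i\omega\,\partial_sq_l-m\lambda_lv_l=(G_2,p_l).
\]
The remaining coefficients solve the same equations without the coupling terms.

The coupling terms cancel in the derivative of $|v_l|^2+\omega(n/m)|q_l|^2$. We sum over the bases, and the sums converge in $L^1(0,1)$. It follows that $\mathcal E=(Tv,v)+\omega(n/m)\|q\|^2$ is absolutely continuous, with
\begin{equation}\label{eq:Es}
\mathcal E_s=\omega(n/m)_s\|q\|^2+2\im\big\{(G_1,v)+(n/m)(G_2,q)\big\}.
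\end{equation}
Since $w(0)=0$ and $\mathcal E$ vanishes near $s=1$, we have $\int_0^1(w\mathcal E)_s\,ds=0$. Substituting $G_1$ and $G_2$ gives (a).

(b) The real part of $a(U,U)=0$ gives $bu=0$, so $\Gamma=0$. On $\{d<\ell\}$ we have $u=0$. Since $d$ is nonincreasing in $s$, both $U$ and $\zeta$ vanish there too. Thus $G_1=G_2=0$, and Gronwall's inequality in~\eqref{eq:Es} gives $\mathcal E=0$. Hence $u=0$ everywhere.
\end{proof}

\subsection{Convergence}
We now fix $\gamma$ and consider any sequence of discretizations that satisfy~\eqref{eq:mesh}, with $h\to0$. For use in the next section, we allow the discrete problems to be posed at frequencies $\omega_h\to\omega$.

Call $Z\in X$ \emph{regular} if it is smooth and vanishes near $S$ and near $\partial\Omega$. For such $Z$, put $(I_hZ)_j=\Pi Z(s_j)$. This belongs to $X_h$ for small $h$.

\begin{lemma}\label{lem:cons}
Regular fields are dense in $X$. If $Z$ is regular, then $I_hZ\to Z$ in $X$, and
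\[
|a_h(I_hZ,V)-a(Z,V)|+|a_h(V,I_hZ)-a(V,Z)|+|F_h(V)-F(V)|\to0
\]
uniformly over $V\in X_h$ with $\|V\|_h\le1$.
\end{lemma}
\begin{proof}
For $U\in\mathcal X$, the sine series of $U-(1-s)U(0)$ converges in $H_0^1(0,1;L^2)\cap L^2(0,1;V_0)$. Since $C_c^\infty(\Omega)^2$ is dense in $V_0$, smooth fields that vanish near $\partial\Omega$ are dense in $\mathcal X$. If $U$ vanishes near $S$, we multiply its approximations by a smooth cutoff that vanishes near $S$ and equals $1$ on the support of $U$. This operation is continuous on $\mathcal X$, which proves density.

For regular $Z$, the momentum and divergence of $I_hZ$ differ from those of $Z$ by $O(h)$ in $L^2(\Omega)$, uniformly on each layer. Also, $M-M_j=O(\tau+|\omega_h-\omega|)$ on layer $j$. This gives $I_hZ\to Z$ and handles the terms containing $M$.

For the other terms, write $V=\sum_j\varphi_j(s)V_j$ with hat functions $\varphi_j$. For each fixed $q\in C([0,1];L^2)$,
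\[
\int\varphi_jq\,d\nu=\nu_j\big(q(s_j)+o(1)\big)
\]
uniformly in $0\le j<N$. Apply this to $q=\dv Z$ and $q=\Phi$, and use the Cauchy--Schwarz inequality.
\end{proof}

The lemma has the following immediate consequence.
\begin{itemize}
\item[(W)] If a sequence in $X_h$ is bounded and its residuals in~\eqref{eq:disc} tend to zero in the dual norm, then each of its weak limit points in $X$ solves~\eqref{eq:cont}.
\end{itemize}

\begin{theorem}\label{thm:conv}
Assume (A1)--(A4). For every $\Phi\in H^1(0,1;L^2(\Omega)^2)$, the problem~\eqref{eq:cont} has a unique solution, and
\[
\|U\|_X\le C\gamma^{-1}\|\Phi\|_1,
\]
with $C$ independent of $H$ and $\gamma$. Along every sequence of discretizations that satisfy~\eqref{eq:mesh}, with $h\to0$ and $\omega_h\to\omega$, we have $\|U_h-U\|_X\to0$.
\end{theorem}
\begin{proof}
Such sequences exist: refine one mesh uniformly, take $N=\lceil C/h\rceil$ with $C$ large, and let $\alpha=2$. Theorem~\ref{thm:stab} and (W) then give existence and the bound. Lemma~\ref{lem:cont}(b) gives uniqueness, so $U_h\rightharpoonup U$ along every admissible sequence. It remains to prove strong convergence. From here on, constants may depend on $\gamma$ and $\Phi$.

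\emph{Step 1: the damped region.} Take a regular $Z$ with $\|U-Z\|_X\le\varepsilon\le1$, and put $e_h=U_h-I_hZ$. Then $\limsup\|e_h\|_h\le C$. Since $X_h\subset X$, Lemma~\ref{lem:cons} shows that $a_h(e_h,\cdot)=a(U-Z,\cdot)+o(1)$ in the dual norm. Lemma~\ref{lem:near}, applied to $e_h$, gives
\begin{equation}\label{eq:small}
\limsup G(e_h)\le C\varepsilon,\qquad \limsup\big(\mcd(e_h)+\mcn(e_h)^2\big)\le C\varepsilon^{1/2}.
\end{equation}
Let $u_h$ be the step function equal, on layer $j$, to the momentum $u_j$ of $U_h$. Since $\varepsilon$ is arbitrary, $b(u_h-u)\to0$ in $L^2$.

\emph{Step 2: $Q_h(U_h)\to Q(U)$.} Define step functions on $(s_j,s_{j+1})$, for $j\ge1$, by
\[
\hat u_h=\hat u_j,\qquad \Gamma_h=\chi_j^k\,(r_{j+1}u_{j+1}-r_ju_j)/\tau,
\]
and set them to zero on $(0,\tau)$. Then $\hat u_h\rightharpoonup2u$. By Step 1, the Lipschitz bound on $b$, and continuity of translations, $(b+\tau)(\hat u_h-2u)\to0$ in $L^2$.

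By~\eqref{eq:ru} and Lemma~\ref{lem:shear}, $\Gamma_h/(b+\tau)$ is bounded in $L^2$. Summation by parts shows that $\Gamma_h\to\Gamma=\chi^k(ru)_s$ as distributions. Hence $\Gamma\in L^2$ and $\Gamma_h\rightharpoonup\Gamma$ in $L^2$.

We may therefore replace $\hat u_h$ by $2u$ in the drag term of~\eqref{eq:Qsol}, with an error $o(1)$, and pass to the limit. The forcing term converges by weak convergence of $\hat u_h$, and the remainder is $O(h)$. By Lemma~\ref{lem:cont}(a), the limit is $Q(U)$.

\emph{Step 3: the interior.} Let $Q_h(\cdot,\cdot)$ and $Q(\cdot,\cdot)$ be the real symmetric bilinear forms associated with $Q_h$ and $Q$. The difference quotients of $\phi$, $n\phi$ and $1/m$ in~\eqref{eq:Q} are bounded and converge almost everywhere. The step functions built from $I_hZ$ converge strongly, and those built from $U_h$ converge weakly. Thus $Q_h(U_h,I_hZ)\to Q(U,Z)$ and $Q_h(I_hZ)\to Q(Z)$. With Step 2,
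\[
Q_h(e_h)\to Q(U-Z)=O(\varepsilon^2).
\]
Lemmas~\ref{lem:near} and~\ref{lem:garding}, with~\eqref{eq:small}, now give $\limsup\|e_h\|_h^2\le C\varepsilon^{1/2}$. Hence $\limsup\|U_h-U\|_X\le C\varepsilon^{1/4}$, and we let $\varepsilon\to0$.
\end{proof}

In particular, the currents, the interface displacements, the surface elevation and the dissipation all converge.

The power of $\gamma$ cannot be improved. Take $f=0$ and $H=g=m=n=1$. Let $\delta>0$ satisfy $\delta\tan\delta=1$, and choose $\omega$ so that $\omega^2\delta^2$ is a Neumann eigenvalue of $-\Delta$, with eigenfunction $p$. Then $Z=\sin(\delta(1-s))\nabla p$ solves the homogeneous undamped problem, so $a(U,Z)=\gamma\int(ru,z)\,ds$. The forcing $\Phi=Z$ therefore gives $\|U\|_X\ge c/\gamma$.

\section{Time stepping and spin-up}
In practice, one integrates~\eqref{eq:layers} from rest and extracts the component at the tidal frequency. Let $y=(U,\zeta)\in X_h\times W_h^N$, with $\zeta$ now independent of $U$, and use the energy inner product $\sum_j\tau m_j(u_j,\tilde u_j)+\langle\zeta,\tilde\zeta\rangle$. Then~\eqref{eq:layers} reads $y_t+Ay=e^{i\omega t}\mathsf F$, where $(\mathsf F,\tilde y)=F_h(\tilde U)$ and
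\[
(Ay,\tilde y)=\sum_j\tau m_j(fu_j^\perp+\gamma r_ju_j,\tilde u_j)-\langle\zeta,\dv\tilde U\rangle+\langle\dv U,\tilde\zeta\rangle .
\]
Note that $\re(Ay,y)\ge0$. With $t_l=l\Delta t$ and $y^{l+1/2}=(y^l+y^{l+1})/2$, the implicit midpoint rule is
\[
\frac{y^{l+1}-y^l}{\Delta t}+Ay^{l+1/2}=e^{i\omega t_{l+1/2}}\mathsf F,\qquad y^0=0 .
\]
The tidal amplitude computed from $L$ steps is
\[
y_{\rm av}=\frac1L\sum_{l=0}^{L-1}e^{-i\omega t_{l+1/2}}y^{l+1/2}.
\]
We identify a state with the step functions equal to $u_j$ on $(s_{j-1},s_j)$ and to $\zeta_j$ on $[s_j,s_{j+1})$.

\begin{theorem}\label{thm:time}
Assume (A1)--(A4), \eqref{eq:mesh} and $\omega\Delta t\le1$. Then $\|y^l\|\le C\gamma^{-1}\|\Phi\|_1$ for all $l$. Moreover, let $h\to0$, $\Delta t\to0$ and $L\Delta t\to\infty$, with no relation among the three limits. Then $y_{\rm av}$ converges in $L^2(ds;L^2)\times L^2(d\nu;L^2)$ to the pair $(u,\zeta)$ determined by~\eqref{eq:cont}.
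\end{theorem}
\begin{proof}
Put $\vartheta=\omega\Delta t/2$ and $\omega_h=(2/\Delta t)\tan\vartheta\in[\omega,2\omega]$. Raising the frequency lowers $\sigma$, so Theorems~\ref{thm:stab} and~\ref{thm:conv} apply to $y_h=(i\omega_h+A)^{-1}\mathsf F$. In particular, $y_h$ converges strongly to $(u,\zeta)$.

The operators $R=(I+\frac{\Delta t}2A)^{-1}$ and $P=e^{-2i\vartheta}(2R-I)$ are contractions. Direct substitution gives
\[
y^l=\frac{e^{i\omega t_l}}{\cos\vartheta}(I-P^l)y_h,\qquad y_{\rm av}=y_h-\frac{e^{-i\vartheta}}{\cos\vartheta}By_h,\qquad B=\frac1LR\sum_{l=0}^{L-1}P^l .
\]
This proves the bound. It remains to show that $By_h\to0$, which we do as in the mean ergodic theorem.

Since $I-P=\Delta t\,e^{-i\vartheta}\cos\vartheta\,R(i\omega_h+A)$, the sum telescopes, and
\[
\|B(i\omega_h+A)\|\le\frac2{L\Delta t\cos\vartheta}.
\]
Hence $x_h=B^*By_h$ is bounded and $(i\omega_h+A)^*x_h\to0$. The isometry $(U,\zeta)\mapsto(\bar U,-\bar\zeta)$ conjugates $(i\omega_h+A)^*$ to $i\omega_h+A$ with $f$ replaced by $-f$. The image of $x_h$ thus satisfies $\zeta=(i/\omega_h)\dv U+o(1)$. Its transport is bounded in $X_h$, and its residual in the homogeneous problem~\eqref{eq:disc} for $-f$ tends to zero.

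By (W) and Lemma~\ref{lem:cont}(b), $x_h\rightharpoonup0$. Therefore $\|By_h\|^2=(y_h,x_h)\to0$.
\end{proof}

\section{More about the Courant condition}
When $\sigma>1$, some waves on the mesh cannot propagate through the coarsest layers. They can be trapped above those layers, out of reach of the drag. We show that this can destroy convergence even over a flat floor.

Take $f=0$ and $H=g=m=\gamma=1$. Let $n$ be smooth, with $\frac14\le n\le1$, $n=\frac14$ on $[0,\frac14]$ and $n=1$ on $[\frac12,1]$. Let $b=b(s)\in[0,1]$ be smooth, with $b=0$ for $s\le1-2\ell$ and $b=1$ for $s\ge1-\ell$. On any sequence of quasiuniform meshes with $h\to0$, put
\[
\Theta=\max_{0\ne v\in V_h}\frac{\|\dv v\|}{\|v\|},\qquad N=\lceil\Theta/2\rceil .
\]
Then $N$ and $\Theta$ are comparable to $1/h$, and $\sigma=\tau\Theta/(2\omega)\to1/\omega$. By Theorem~\ref{thm:conv}, the continuous problem is well posed for all $\omega>0$, and the discrete tides converge for all $\omega>1$.

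\begin{theorem}\label{thm:sharp}
In this example, fix $\omega_1\in(\frac12,1)$ and take $\ell$ sufficiently small. There are $c>0$ and a dense $G_\delta$ subset of $(\frac12,\omega_1)$ with the following property. For each $\omega$ in this set, there is a potential $\Xi\in C^\infty(\overline\Omega)$ such that the discrete tides with $\Phi=\nabla\Xi$ satisfy
\[
\limsup_{h\to0}e^{-cN}\|U_h\|_h=\infty .
\]
\end{theorem}
\begin{proof}
The discrete problem is uniquely solvable. Indeed, if $\Phi=0$, then $\re a_h(U,U)=0$ gives $u_N=0$, and~\eqref{eq:disc} gives $u_{N-1}=\dots=u_1=0$ in turn.

\emph{Step 1: a scalar recurrence.} Let $v_h$ be a maximizer for $\Theta$ with $\|v_h\|=1$, so that $(\dv v,\dv v_h)=\Theta^2(v,v_h)$ for all $v\in V_h$. Each $M_j$ is now a scalar. Define $y_j$ and $q_j$ by $y_0=1$, $q_0=0$ and
\begin{equation}\label{eq:rec}
q_{j+1}-q_j=4\sigma^2(\nu_j/\tau)\,y_j,\qquad y_j-y_{j+1}=(i\omega/M_{j+1})\,q_{j+1}.
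\end{equation}
Put $x_*=i\omega\Theta^{-2}(\Phi,v_h)$. Testing~\eqref{eq:disc} with $v_h$ at each interface shows that the sequence $(U_j,v_h)-x_*$ is a multiple of $y$. Unique solvability gives $y_N\ne0$, and $U_N=0$ identifies the multiple as $-x_*/y_N$. With $J_0=\lceil N/2\rceil$, we obtain
\begin{equation}\label{eq:amp}
\|U_h\|_h\ge|x_*|\,\Lambda_h(\omega),\qquad \Lambda_h(\omega)=|y_{J_0}-y_{J_0+1}|/|y_N| .
\end{equation}
The function $\Lambda_h$ is continuous.

\emph{Step 2: resonant frequencies.} Let $\ell\le\frac18$ and $J=\lfloor(1-2\ell)N\rfloor$. There is no drag in the first $J$ layers, so
\[
y_0-y_1=4\sigma^2Ny_0,\qquad 2y_j-y_{j-1}-y_{j+1}=4\sigma^2n_jy_j\quad(1\le j<J).
\]
Thus $y_J=0$ exactly when $4\sigma^2$ is an eigenvalue of this symmetric definite problem with a Dirichlet condition at $J$.

Consider the trial vector equal to $e^{ij\vartheta}$ for $2\le j\le N/4$ and to zero otherwise. Its norm is of order $N^{1/2}$. Its residual for the value $16\sin^2(\vartheta/2)$ has at most four nonzero entries, all bounded. Every point of $[0,16]$ is therefore within $CN^{-1/2}$ of an eigenvalue. Since $4\sigma^2=(\tau\Theta/\omega)^2$ and $\tau\Theta\to2$, each open subinterval of $(\frac12,\omega_1)$ contains a frequency with $y_J=0$, for all small $h$.

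\emph{Step 3: amplification.} Fix such a frequency. For small $h$ we have $4+\delta\le4\sigma^2\le16$, where $\delta>0$ depends only on $\omega_1$. For $J_0\le j<J$, the recurrence gives $|y_{j-1}|\ge(2+\delta)|y_j|-|y_{j+1}|$. Induction from $y_J=0$ shows that $|y_{j-1}|\ge(1+\delta)|y_j|$, and so
\[
|y_{J_0}-y_{J_0+1}|\ge\delta(1+\delta)^{J-J_0-2}|y_{J-1}| .
\]
For $j\ge J$, the bound $|M_{j+1}|\ge\omega$ and~\eqref{eq:rec} show that $\max\{|y_j|,|q_j|\}$ grows by a factor of at most $18$ in each step. Since $q_J=y_{J-1}$, we get $|y_N|\le18^{N-J}|y_{J-1}|$.

Choose $\ell$ so that $18^{2\ell}<(1+\delta)^{1/4}$. Then there is $c>0$ such that $\Lambda_h>e^{2cN}$ at these frequencies, for all small $h$.

\emph{Step 4: fixed data.} By Steps 2 and 3 and Baire's theorem, the frequencies at which $\Lambda_h>e^{2cN}$ for infinitely many $h$ form a dense $G_\delta$ set. Fix one of them and pass to the corresponding subsequence.

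Suppose that $e^{-cN}\|U_h\|_h$ were bounded for every $\Xi$. By~\eqref{eq:amp} and the uniform boundedness principle on $C^\infty(\overline\Omega)$, there would be an integer $p$ with
\[
|(\Xi,\dv v_h)|\le C\,\Theta^2e^{-cN}\|\Xi\|_{C^p}\qquad\text{for all $\Xi$ and $h$.}
\]
On each triangle, let $\Xi$ be $\dv v_h$ times an affine copy of a fixed nonnegative smooth bump. By scaling, $|(\Xi,\dv v_h)|\gtrsim h^{p+1}\|\Xi\|_{C^p}$. Since $N$ and $\Theta$ are comparable to $1/h$, this is a contradiction.
\end{proof}

Since $\omega_1$ may be arbitrarily close to $1$, Theorems~\ref{thm:stab} and~\ref{thm:conv} fail for every $\sigma_*>1$. We make no claim about the Lebesgue measure of the exceptional frequencies, and particular layerings may still converge when $\sigma>1$.

\section{Conclusions and future work}
Under (A1)--(A4), drag near the sea floor determines a unique finite-energy internal tide over arbitrary topography. Under~\eqref{eq:mesh}, the layered mixed method approximates this tide, either directly or through spin-up. The essential restriction is that the layers be refined together with the mesh, and its threshold is computable from a single-layer eigenvalue problem.

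We have not proved a rate of convergence, which would call for a regularity theory near the floor. We also do not know whether the bound $N\le h^{-\alpha}$ is needed. Our estimates use the positivity of $T$, so they do not cover domains that reach the critical latitudes $|f|=\omega$. That case, and the nonlinear drag laws of~\cite{CGK}, are natural next steps.

\end{document}
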